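\documentclass[runningheads]{llncs}
\usepackage{amssymb,amsmath}
\usepackage{tikz}

\newcommand{\D}{\Diamond}
\newcommand{\B}{\Box}
\newcommand{\bd}{\blacklozenge}
\newcommand{\bb}{\blacksquare}
\renewcommand{\phi}{\varphi}
\newcommand{\M}{\mathfrak M}
\newcommand{\mA}{\mathfrak A}
\newcommand{\mB}{\mathfrak B}
\newcommand{\mD}{\mathfrak D}
\newcommand{\mQ}{\mathfrak Q}
\newcommand{\K}{\mathcal K}
\newcommand{\md}{\models}
\newcommand{\sub}{\subseteq}
\newcommand{\tup}[1]{\langle #1\rangle}
\newcommand{\LHS}{\mathsf{LHS}}
\newcommand{\FO}{\mathsf{FO}}
\newcommand{\MSO}{\mathsf{MSO}}
\newcommand{\In}{\mathsf{In}}
\newcommand{\Out}{\mathsf{Out}}
\newcommand{\Top}{\mathsf{Top}}
\newcommand{\Low}{\mathsf{Low}}
\newcommand{\Rung}{\mathsf{Rung}}
\newcommand{\Meet}{\mathrm{Meet}}
\newcommand{\Step}{\mathrm{Step}}
\newcommand{\lab}{\mathrm{lab}}
\newcommand{\fin}{{\dashv}}

\begin{document}

\title{Bisimulation Invariance for the Hide and Seek Game: No Effective Syntax in the Finite or in Monadic Second-Order Logic}
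\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Bisimulation Invariance for LHS: No Effective Syntax}
\institute{~}
\maketitle

\begin{abstract}
Chen and Li characterized the logic of the hide and seek game $\LHS$ as the fragment of first-order logic that is invariant under $\LHS$-bisimulation. We show that over finite models this theorem fails and has no effective replacement: no recursively enumerable set of invariant formulas, even of monadic second-order logic ($\MSO$), expresses all invariant first-order properties. This already holds for labelled directed graphs of pathwidth at most five, where $\MSO$ is decidable. The same construction excludes a Janin--Walukiewicz style theorem: invariant $\MSO$ has no effective syntax, either over all models or over finite models. A second construction shows that, over the class of all finite models, no recursively enumerable set of first-order formulas invariant under generated submodels is sufficient either. Once the equality constant is removed, effective characterizations exist for both logics, over all models and over finite models.
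\end{abstract}

\section{Introduction}\label{sec:intro}

The programme of van Benthem and Liu \cite{BL} pairs games on graphs with modal logics designed to match them. For the game of hide and seek, the logic is $\LHS$ \cite{LGLT}. Its formulas are evaluated at two states, one for each player. Each player has a modality, and a constant $I$ says that the two have met.

A characterization theorem is the usual evidence that such a match is exact. Chen and Li \cite{CL} proved one: a first-order formula is invariant under $\LHS$-bisimulation if and only if it is equivalent to a formula of $\LHS$. Their argument uses compactness and ultrapowers. It therefore says nothing about finite graphs, on which pursuit games are normally played. Nor does it cover reachability, for which first-order logic ($\FO$) has to give way to monadic second-order logic ($\MSO$).

For ordinary bisimulation, both gaps have been filled. Van Benthem's theorem \cite{vB} holds in the finite \cite{Rosen}, and the invariant part of $\MSO$ is the modal $\mu$-calculus, over all models \cite{JW} and over finite models \cite{CDK}. One may thus hope that $\LHS$, perhaps with some further operators, has three more characterization theorems.

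We prove that it has none of them, whichever operators are added, as long as the resulting language translates effectively into the logic being characterized. Table~\ref{tab} gives the outcome, together with that for the $I$-free fragment $\LHS^-$.

\begin{table}
\centering
\begin{tabular}{|l|c|c|}
\hline
 & ~all models~ & ~finite models~\\
\hline
~$\FO$, with $I$ & yes \cite{CL} & ~no (Theorems \ref{thm:fo}, \ref{thm:gen})~\\
~$\MSO$, with $I$ & no (Theorem \ref{thm:mso}) & no (Theorem \ref{thm:mso})\\
~$\FO$, without $I$ & ~yes (noted in \cite{CL})~ & yes (Theorem \ref{thm:minus})\\
~$\MSO$, without $I$~ & yes (Theorem \ref{thm:minus}) & yes (Theorem \ref{thm:minus})\\
\hline
\end{tabular}
\medskip
\caption{Do the bisimulation-invariant formulas have an effective syntax?}
\label{tab}
\end{table}

After the definitions (Section~\ref{sec:basics}), we obtain the three negative entries from one construction (Section~\ref{sec:main}). It uses only models of pathwidth at most five. Satisfiability of $\MSO$ is decidable on these \cite{CE}, so the obstacle is independent of the undecidability of $\LHS$. It comes from a feature of the game: once both players have moved past a state, neither can consult it again. We then show that in the finite, much stronger fragments of $\FO$, such as the extensions of $\LHS$ by graded modalities or hybrid binders, still miss some invariant property (Section~\ref{sec:gen}). Positive results for $\LHS^-$ and for bounded tree-depth follow (Section~\ref{sec:positive}), and we end with related work and open questions (Section~\ref{sec:conclusion}). The standard results that we use are stated in Appendix~A.

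\section{Basics of the Logic and of Effective Syntax}\label{sec:basics}

We follow the notation of \cite{CL}. Fix disjoint countably infinite sets $\mathsf L$ and $\mathsf R$ of left and right propositional variables. A \emph{model} is a triple $\M=(W,R,V)$ with $W\neq\emptyset$, $R\sub W\times W$ and $V:\mathsf L\cup\mathsf R\to\mathcal P(W)$. We write $R(u)$ for the set of successors of $u$, and say that $u$ \emph{sees} them. Paths and reachability follow the direction of $R$. Distance, planarity and width refer to the underlying undirected graph.

\begin{definition}
The formulas of $\LHS$ are given by
\[\phi::=p^l\mid p^r\mid I\mid\neg\phi\mid\phi\wedge\phi\mid\B\phi\mid\bb\phi\qquad(p^l\in\mathsf L,\ p^r\in\mathsf R).\]
Truth in a pointed model $\tup{\M,s,t}$ is defined by the Boolean clauses and
\begin{center}
\begin{tabular}{r@{\quad$\Leftrightarrow$\quad}l}
$\M,s,t\md p^l$ & $s\in V(p^l)$\\
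$\M,s,t\md p^r$ & $t\in V(p^r)$\\
$\M,s,t\md I$ & $s=t$\\
$\M,s,t\md\B\phi$ & $\M,u,t\md\phi$ for every $u\in R(s)$\\
$\M,s,t\md\bb\phi$ & $\M,s,v\md\phi$ for every $v\in R(t)$.
\end{tabular}
\end{center}
\end{definition}

The duals of $\B$ and $\bb$ are $\D$ and $\bd$. The languages $\FO$ and $\MSO$ have equality, the symbol $R$, and a unary predicate for each propositional variable. Writing out the truth clauses turns $\phi$ into an $\FO$-formula $\mathrm T_{x,y}(\phi)$, and three variables suffice for this. The submodel \emph{generated} by a set of states is the restriction of $\M$ to the states reachable from that set in zero or more steps.

A \emph{left move} leads from $\tup{u,v}$ to some $\tup{u_1,v}$ with $u_1\in R(u)$. A \emph{right move} leads to some $\tup{u,v_1}$ with $v_1\in R(v)$.

\begin{definition}[\cite{LGLT}]\label{def:bis}
An \emph{$\LHS$-bisimulation} between $\M$ and $\M'$ is a relation $Z\sub W^2\times W'^2$ such that, whenever $\tup{u,v}Z\tup{u',v'}$:
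\begin{enumerate}
\item the two pairs satisfy the same propositional variables;
\item $u=v$ if and only if $u'=v'$;
\item each left (right) move from either pair can be answered by a left (right) move from the other, so that the resulting pairs are related by $Z$.
\end{enumerate}
\end{definition}

Unless we say otherwise, \emph{bisimilar} refers to this notion. Bisimilar pointed models satisfy the same $\LHS$-formulas, and for finite models the converse holds \cite{LGLT}. A formula $\alpha(x,y)$ is \emph{invariant on} a class $\K$ of models if it has the same truth value in any two bisimilar pointed models from $\K$.

\begin{definition}
Let $\mathcal L$ be $\FO$ or $\MSO$. A set $S$ of formulas \emph{covers $\mathcal L$ on $\K$} if every $\mathcal L$-formula invariant on $\K$ is equivalent on $\K$ to a member of $S$. An \emph{effective syntax for invariant $\mathcal L$ on $\K$} is a recursively enumerable (r.e.) set of $\mathcal L$-formulas, all invariant on $\K$, that covers $\mathcal L$ on $\K$.
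\end{definition}

If the invariant part of $\mathcal L$ is characterized by an r.e.\ language with a computable translation into $\mathcal L$, then the translations form an effective syntax. All the characterization theorems quoted in the introduction are of this kind.

\medskip\noindent\textbf{Labels.}
Each of our constructions uses a finite set of \emph{labels}, with variables $c^l$ and $c^r$ for each label $c$. Let $\lab$ be the formula
\[\bigvee_c\Big(c^l\wedge\bigwedge_{d\neq c}\neg d^l\Big)\wedge\bigwedge_c(c^l\leftrightarrow c^r).\]
If $\lab$ holds at $\tup{u,u}$, then $u$ has exactly one label, which both players can read. For a set $X$ of labels, put $X^l:=\bigvee_{c\in X}c^l$. For a sequence $\sigma=X_1\cdots X_k$ of such sets, put
\[\tup{\sigma}^l\phi:=\D(X_1^l\wedge\D(X_2^l\wedge\dots\wedge\D(X_k^l\wedge\phi)\cdots)).\]
Define $X^r$ and $\tup{\sigma}^r\phi$ in the same way, with right variables and $\bd$. A single label counts as a singleton, and a word as a sequence of singletons. Finally,
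\[\Meet(\sigma;\sigma'):=\tup{\sigma}^l\tup{\sigma'}^rI\]
says that the players can meet by following paths labelled according to $\sigma$ and $\sigma'$. When we build a model, giving a state the label $c$ means making $c^l$ and $c^r$ true there. Variables are false wherever we do not say otherwise.

\section{No Effective Syntax for Bisimulation Invariance}\label{sec:main}

This section proves the following two theorems.

\begin{theorem}\label{thm:fo}
Let $\K$ be a class of finite models that contains all finite models of pathwidth at most $5$. No r.e.\ set of $\MSO$-formulas invariant on $\K$ covers $\FO$ on $\K$. In particular, invariant $\FO$ has no effective syntax on $\K$.
\end{theorem}

\begin{theorem}\label{thm:mso}
Let $\K$ be a class of models, finite or infinite, that contains all finite planar models of pathwidth at most $5$. Then invariant $\MSO$ has no effective syntax on $\K$.
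\end{theorem}

We use Post's correspondence problem. An \emph{instance} $P$ consists of a non-empty finite alphabet $\Sigma$ and two morphisms $g,h:\Sigma^*\to\{0,1\}^*$ that send letters to non-empty words. A \emph{solution} is a word $w\in\Sigma^+$ with $g(w)=h(w)$. Solvability is r.e.\ and undecidable \cite{Post}, so the set of unsolvable instances is not r.e. We let $f$ range over the two names $g$ and $h$. For $w=a_1\cdots a_n$, put
\[c_f(w):=a_n\cdots a_1\,\sharp\,f(w)\,\fin,\qquad L_f:=\{c_f(w):w\in\Sigma^+\}.\]
Then $P$ is unsolvable if and only if $L_g\cap L_h=\emptyset$.

The plan is as follows. A word of $L_f$ is written along a path. A chain of further states points into the path and certifies that the word belongs to $L_f$. From the path itself this certificate cannot be seen. We then ask whether a given state sees the beginnings of two paths certified for $g$. If $L_g$ and $L_h$ are disjoint, the words determine the answer, so the question is invariant. If they are not, the players must inspect the certificates, and they cannot do so while counting to two.

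We use a label $\mathtt{hub}$ and the labels in the following pairwise disjoint sets:
\begin{align*}
\In&=\Sigma\cup\{\sharp\}, & \Out&=\{0,1,\fin\},\\
\Top&=\{\mathtt{top}_g,\mathtt{top}_h\}, & \Low&=\{\mathtt{low}_g,\mathtt{low}_h\}.
\end{align*}
States with a label in $\Rung:=\Top\cup\Low$ are called \emph{top rungs} or \emph{lower rungs}. Let $\lambda_P$ be the conjunction of the formulas in the next two groups.

\medskip\noindent\textbf{Group 1 (Labels and uniqueness):}
\begin{enumerate}
\item[] (U0) $I\to\lab$
\item[] (U1) $I\wedge(\In\cup\Out)^l\to\B\bb I$
\item[] (U2) $I\wedge\Rung^l\to\B\bb(X^l\wedge X^r\to I)$, for $X\in\{\In,\Out,\Low\}$
\item[] (U3) $\Rung^l\wedge\Rung^r\wedge\Meet(\Low;\Low)\to I$
\end{enumerate}
By (U1), a state carrying a letter has at most one successor. By (U2), a rung has at most one successor of each of the three kinds. By (U3), a lower rung is seen by at most one rung.

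\medskip\noindent\textbf{Group 2 (Certificates), for $f\in\{g,h\}$:}
\begin{enumerate}
\item[] (C1) $I\wedge\mathtt{top}_f^l\to\D\Sigma^l\wedge\D\fin^l$
\item[] (C2) $I\wedge\{\mathtt{top}_f,\mathtt{low}_f\}^l\to\Meet(\sharp\;\Out;\Out)\vee\bigvee_{a\in\Sigma}\delta_{f,a}$
\end{enumerate}
Here
\[\delta_{f,a}:=\Meet(a\;\In;\ \mathtt{low}_f\;\In)\wedge\Meet(\mathtt{low}_f\;f(a)\;\Out;\ \Out).\]
A rung points to the two ends of a segment of a path. The formula $\delta_{f,a}$ says that this segment extends that of the next rung by $a$ at the front and by $f(a)$ at the back.

Given a state $s$, a \emph{hub} is a successor of $s$ labelled $\mathtt{hub}$. An \emph{$f$-head} is a state with a label in $\In$ that is seen by a successor of $s$ labelled $\mathtt{top}_f$.

\begin{definition}
Let $U$ be the set of states reachable from $s$ in at least one step. The pointed model $\tup{\M,s,t}$ is \emph{well-formed} if $s=t$ and:
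\begin{enumerate}
\item[] (W1) $\lambda_P$ holds at every pair in $U\times U$;
\item[] (W2) every successor of a hub is a $g$-head or an $h$-head;
\item[] (W3) no infinite path starts at a top rung in $R(s)$ and continues through lower rungs only.
\end{enumerate}
\end{definition}

Given (W1), condition (W2) says that $\eta:=\B(\mathtt{hub}^l\to\B\tup{\Top\;\In}^rI)$ holds at $\tup{s,s}$. Let $\mathrm{two}(x)$ be an $\FO$-formula saying that some hub sees two distinct $g$-heads. We define
\begin{align*}
\alpha_P(x,y)&:=\text{`the pointed model is well-formed'}\wedge\mathrm{two}(x),\\
\beta_P(x,y)&:=\mathrm T_{x,y}(I\wedge\B\B\bd I\wedge\B\bb\lambda_P\wedge\eta)\wedge\mathrm{two}(x).
\end{align*}
Reachability and the existence of infinite paths are expressible in $\MSO$, so $\alpha_P$ is an $\MSO$-formula. The formula $\beta_P$ is first-order.

We say that a state \emph{spells} a word if that word is the sequence of labels of a path starting at the state.

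\begin{lemma}\label{lem:spell}
In a well-formed model, every $f$-head spells a word of $L_f$, and no state of $U$ spells two different words of $L_g\cup L_h$.
\end{lemma}
\begin{proof}
Take a state in $R(s)$ labelled $\mathtt{top}_f$ that sees the given head. By (C1) and (U2), it has no successor labelled $\sharp$, so the first disjunct in (C2) fails there. Whenever that disjunct fails at the current rung, some $\delta_{f,a}$ holds, and we pass to its unique $\Low$-successor, which is labelled $\mathtt{low}_f$. By (W3) this process stops. We obtain rungs $\rho_n,\dots,\rho_0$ with $n\ge1$ and letters $a_n,\dots,a_1$, where $\rho_n$ is the top rung, $\delta_{f,a_i}$ holds at $\tup{\rho_i,\rho_i}$ for $i\geq1$, and the first disjunct holds at $\tup{\rho_0,\rho_0}$.

By (C2) and (U2), each $\rho_i$ has a unique $\In$-successor $u_i$ and a unique $\Out$-successor $v_i$. We claim that some path from $u_i$ to $v_i$ has the labels
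\[a_i\cdots a_1\,\sharp\,f(a_1\cdots a_i),\]
followed by the label of $v_i$. For $i=0$ this is the first disjunct. For $i\ge1$, the first conjunct of $\delta_{f,a_i}$ says that $u_i$ is labelled $a_i$ and sees $u_{i-1}$. The second gives a path labelled $f(a_i)$ that starts at $v_{i-1}$ and whose last state sees $v_i$. The claim follows by induction. Now $u_n$ is the given head and $v_n$ is labelled $\fin$ by (C1). So the head spells $c_f(a_1\cdots a_n)$.

If a state spells two words of $L_g\cup L_h$, then by (U1) one is a prefix of the other. Each ends with its only occurrence of $\fin$, so they are equal.\qed
\end{proof}

\begin{lemma}\label{lem:inv}
If $P$ is unsolvable, then $\alpha_P$ is invariant on all models and $\beta_P$ is invariant on finite models.
\end{lemma}
\begin{proof}
Suppose that $\M\md\alpha_P[s,s]$ and that $\tup{\M,s,s}$ is bisimilar to $\tup{\M',s',t'}$. Then $s'=t'$. Every pair in $U'\times U'$ is reached from $\tup{s',s'}$ by a sequence of moves with at least one move on each side. It is therefore bisimilar to a pair in $U\times U$, which gives (W1) for $\M'$. Condition (W2) transfers because $\eta$ does. A path violating (W3) in $\M'$ could be copied to $\M$ by left moves. Hence $\tup{\M',s',s'}$ is well-formed.

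Let $e$ be a hub of $\M$ that sees distinct $g$-heads $u$ and $v$. Move from $\tup{s,s}$ to $\tup{e,e}$ and then to $\tup{u,v}$. Since equality is preserved, the answers in $\M'$ lead to $\tup{e',e'}$ and $\tup{u',v'}$, where $e'$ is a hub and $u',v'$ are distinct successors of $e'$. By Lemma~\ref{lem:spell}, $u$ spells a word of $L_g$. Copying its path by left moves, we see that $u'$ spells this word too. If $u'$ were an $h$-head, Lemma~\ref{lem:spell} would put the word in $L_g\cap L_h=\emptyset$. So $u'$ is a $g$-head, by (W2). The same argument with right moves applies to $v'$. Thus $\M'\md\alpha_P[s',s']$.

For $\beta_P$, we first note that (W1) implies (W3) in a finite model. A path $\rho_0\rho_1\cdots$ violating (W3) would have a repetition $\rho_i=\rho_j$ with $i<j$. Choose one with $i$ least. Only $\rho_0$ is a top rung, so $i>0$, and (U3) gives $\rho_{i-1}=\rho_{j-1}$, a contradiction. Next, $\B\B\bd I$ holds at $\tup{s,s}$ exactly when $U=R(s)$. So on finite models $\beta_P$ is equivalent to $\alpha_P\wedge\mathrm T_{x,y}(\B\B\bd I)$, which is invariant.\qed
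\end{proof}

We now describe the models on which candidate formulas will be tested. The \emph{$f$-ladder} of $w=a_1\cdots a_n\in\Sigma^+$ consists of a path labelled $c_f(w)$, called its \emph{track}, and rungs $\rho_0,\dots,\rho_n$ (Fig.~\ref{fig}). Let $u_0$ be the state carrying $\sharp$, and for $i\geq1$ let $u_i$ be the state $i$ steps before it, which carries $a_i$. Let $v_i$ be the state just after $\sharp f(a_1\cdots a_i)$. The rung $\rho_i$ sees $u_i$, $v_i$ and, if $i\ge1$, $\rho_{i-1}$. We label $\rho_n$ by $\mathtt{top}_f$ and the other rungs by $\mathtt{low}_f$. The \emph{head} of the ladder is $u_n$.

\begin{figure}
\centering
\begin{tikzpicture}[yscale=1.05]
\node(b) at (0,2){$b$}; \node(a) at (3,2){$a$}; \node(m) at (6,2){$\sharp$};
\node(r2) at (0,1){$\rho_2$}; \node(r1) at (3,1){$\rho_1$}; \node(r0) at (6,1){$\rho_0$};
\node(e) at (0,0){$\fin$}; \node(z) at (1.5,0){$1$}; \node(y) at (3,0){$1$}; \node(x) at (6,0){$0$};
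\foreach \p/\q in {b/a,a/m,x/y,y/z,z/e} \draw[->,thick](\p)--(\q);
\draw[->,thick](m) to[bend left=60] (x);
\foreach \p/\q in {r2/r1,r1/r0,r2/b,r2/e,r1/a,r1/y,r0/m,r0/x} \draw[->](\p)--(\q);
\end{tikzpicture}
\caption{The $f$-ladder of $ab$ for $f(a)=0$ and $f(b)=11$. The track is drawn in bold. No edge leaves it.}
\label{fig}
\end{figure}

For $w,w'\in\Sigma^+$, the models $\mA(w,w')$ and $\mB(w,w')$ have the same states: three copies of the $g$-ladder of $w$, three copies of the $h$-ladder of $w'$, a state $e$ labelled $\mathtt{hub}$, and an unlabelled state $s$. In both, $s$ sees $e$ and the six top rungs. They differ only in the edges leaving $e$:
\begin{itemize}
\item[$\bullet$] in $\mA(w,w')$, $e$ sees the heads of two $g$-ladders and one $h$-ladder;
\item[$\bullet$] in $\mB(w,w')$, $e$ sees the heads of one $g$-ladder and two $h$-ladders.
\end{itemize}
We obtain $\mA^+(w,w')$ and $\mB^+(w,w')$ by letting $s$ see all other states.

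\begin{definition}
An $\MSO$-formula $\psi(x,y)$ \emph{separates for $P$} if, for all $w,w'\in\Sigma^+$, we have $\mA(w,w')\md\psi[s,s]$ and $\mB(w,w')\not\md\psi[s,s]$. It \emph{$+$-separates for $P$} if the same holds with $\mA^+$ and $\mB^+$.
\end{definition}

\begin{lemma}\label{lem:width}
The formula $\alpha_P$ separates for $P$, and $\beta_P$ $+$-separates for $P$. All four models have pathwidth at most $5$, and $\mA(w,w')$ and $\mB(w,w')$ are planar.
\end{lemma}
\begin{proof}
In each ladder, $\rho_0$ satisfies the first disjunct of (C2), and $\rho_i$ satisfies $\delta_{f,a_i}$ for $i\ge1$. The other conditions for well-formedness are immediate from the construction. The formula $\mathrm{two}(x)$ holds at $s$ in $\mA$ and $\mA^+$ only, and $\B\B\bd I$ holds at $\tup{s,s}$ in $\mA^+$. This gives the first statement.

For a path decomposition of a ladder, start with the bag $\{\rho_0,u_0,v_0\}$. Pass from $\{\rho_{i-1},u_{i-1},v_{i-1}\}$ to $\{\rho_i,u_i,v_i\}$ by shifting one element at a time along an edge, first adding the new state and then dropping the old one. No bag has more than four states. Concatenating the six decompositions and adding $s$ and $e$ to every bag gives width at most $5$.

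A ladder is planar, as in Fig.~\ref{fig}. In $\mA$ and $\mB$, the states $s,e$, the top rungs and the heads induce a planar graph: it consists of four internally disjoint connections between $s$ and $e$ and three paths hanging from $s$. Each ladder is glued to this graph along the single edge $\rho_nu_n$, and such gluing preserves planarity.\qed
\end{proof}

\begin{lemma}\label{lem:bis}
If $w$ is a solution of $P$, then $\tup{\mA(w,w),s,s}$ and $\tup{\mB(w,w),s,s}$ are bisimilar. The same holds for $\mA^+$ and $\mB^+$.
\end{lemma}
\begin{proof}
The argument is the same in both cases, and we write $\mA$ and $\mB$ for the two models. Call a ladder \emph{attached} if $e$ sees its head. We use three facts, each true in both models:
\begin{itemize}
\item[(a)] for each $f$, there is an attached and an unattached $f$-ladder;
\item[(b)] exactly three ladders are attached;
\item[(c)] all six tracks carry the same word.
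\end{itemize}
A \emph{shuffle} is a bijection $\pi$ from $\mA$ to $\mB$ that fixes $s$ and $e$ and maps each $f$-ladder isomorphically onto an $f$-ladder. It preserves labels and all edges that do not leave $e$. It is \emph{faithful at} a state $v$ if either $v\in\{s,e\}$, or the ladder of $v$ is attached in $\mA$ exactly when its image is attached in $\mB$. By (a), for each $v$ some shuffle is faithful at $v$. Let $Z$ relate:
\begin{itemize}
\item[(i)] $\tup{s,v}$ to $\tup{s,\pi v}$, and $\tup{v,s}$ to $\tup{\pi v,s}$, for each shuffle $\pi$ faithful at $v$;
\item[(ii)] $\tup{u,v}$ to $\tup{u',v'}$, whenever the submodels generated by $\{u,v\}$ in $\mA$ and by $\{u',v'\}$ in $\mB$ are isomorphic by a map sending $u$ to $u'$ and $v$ to $v'$.
\end{itemize}
Then $\tup{s,s}Z\tup{s,s}$, and $Z$ preserves variables and equality. In case (ii), the isomorphism answers every move, and the result is again of type (ii). For case (i), note that the definition of $Z$ and facts (a)--(c) are symmetric in the two models and in the two players. So it suffices to answer moves in $\mA$ from a pair $\tup{s,v}$ related to $\tup{s,\pi v}$.

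\smallskip
(1). Consider a right move from $v$ to $v_1$. If $v$ lies in a ladder, then $v_1$ lies in the same ladder and we answer with $\pi v_1$. If $v\in\{s,e\}$, choose a shuffle $\pi'$ faithful at $v_1$ and answer with $\pi'v_1$. This is a successor of $v$ in $\mB$, where for $v=e$ we use faithfulness. The result is of type (i).

\smallskip
(2). Consider a left move from $s$ to $u$. If $v=s$, argue as in (1). If both $u$ and $v$ lie in ladders, answer with $\pi u$. The generated submodels then lie within the ladders, so $\pi$ restricts to an isomorphism as in (ii).

\smallskip
(3). In the remaining case of a left move, neither of $u,v$ is $s$ and at least one is $e$. So at most one ladder contains $u$ or $v$, and we call it \emph{occupied}. There is a shuffle $\pi'$, faithful at both $u$ and $v$, with $\pi'v=\pi v$: take $\pi$ if $u=e$, and any shuffle faithful at $u$ otherwise. Answer with $\pi'u$.

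On each side, the generated submodel consists of $e$, the three attached tracks, and the reachable part of the occupied ladder, if there is one. Map $e$ and this part by $\pi'$. By (b) and faithfulness, the two sides have equally many attached tracks outside the occupied ladder. By (c), these tracks can be matched isomorphically. We obtain an isomorphism as in (ii).\qed
\end{proof}

In the test models, the words $w$ and $w'$ are unrelated. This is what keeps the test decidable.

\begin{lemma}\label{lem:dec}
Given $P$ and an $\MSO$-formula $\psi(x,y)$, it is decidable whether $\psi$ separates for $P$, and whether it $+$-separates for $P$.
\end{lemma}
\begin{proof}
We interpret each of the four models in the word $w*w'$, where $*$ is a new letter. A position of $w$ with letter $a$ supplies, in each $g$-ladder, one rung, one state labelled $a$, and the $|g(a)|$ states of the corresponding block. Positions of $w'$ do the same for $h$. The position $*$ supplies $s$, $e$, and the states $\rho_0$, $\sharp$ and $\fin$ of the six ladders. Each state is thus named by a position and a number at most $k$, where $k$ depends only on $P$. For fixed numbers, existence of a state, its label and the edges are first-order definable from the letters and the order of the word.

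Replace each set variable of $\psi$ by $k$ set variables, and each individual variable by a position variable with a case distinction on its number. This computes an $\MSO$-sentence that holds in $w*w'$ exactly when $\psi[s,s]$ holds in the model. By Fact~1, the words in $\Sigma^+*\Sigma^+$ on which the test fails form a regular language, with a computable automaton. Its emptiness is decidable.\qed
\end{proof}

\begin{proof}[of Theorems \ref{thm:fo} and \ref{thm:mso}]
For Theorem~\ref{thm:fo}, suppose that $S$ is an r.e.\ set of $\MSO$-formulas, invariant on $\K$, that covers $\FO$ on $\K$. The test models belong to $\K$ by Lemma~\ref{lem:width}. We claim that
\begin{center}
$P$ is unsolvable if and only if some $\psi\in S$ $+$-separates for $P$.
\end{center}
If $P$ is unsolvable, then $\beta_P$ is invariant on $\K$ by Lemma~\ref{lem:inv}. Some $\psi\in S$ is equivalent to it on $\K$, and $\psi$ $+$-separates by Lemma~\ref{lem:width}. If $P$ is solvable, then no formula invariant on $\K$ $+$-separates, by Lemma~\ref{lem:bis}. This proves the claim. By Lemma~\ref{lem:dec}, the unsolvable instances are then r.e., a contradiction.

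For Theorem~\ref{thm:mso}, repeat the argument with $\alpha_P$ in place of $\beta_P$ and with separation in place of $+$-separation.\qed
\end{proof}

Lemmas~\ref{lem:inv}--\ref{lem:bis} also show that $\beta_P$ is invariant on such a class of finite models exactly when $P$ is unsolvable.

\begin{corollary}
Invariance of $\FO$-formulas on the finite models of pathwidth at most $5$ is undecidable.
\end{corollary}

\section{Stronger Languages over Finite Models}\label{sec:gen}

Theorem~\ref{thm:fo} concerns languages that are themselves invariant. One could ask for less, namely a stronger language that at least includes all invariant first-order properties. Natural candidates are the graded and hybrid extensions mentioned in \cite{CL}. Indeed, each $\beta_P$ quantifies only along $R$, so it belongs to the bounded fragment that underlies hybrid logic with binders \cite{ABM}.

Graded modalities and binders respect generated submodels. Call $\psi(x,y)$ \emph{generation-invariant} if its truth value in a finite $\tup{\M,s,t}$ never changes on passing to the submodel generated by $\{s,t\}$.

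\begin{theorem}\label{thm:gen}
No r.e.\ set of generation-invariant $\FO$-formulas covers $\FO$ on the class of all finite models.
\end{theorem}

Here we use tilings. A finite set $\mathbb T$ of tile types is \emph{periodic} if it tiles a torus $\mathbb Z_m\times\mathbb Z_m$ for some $m\geq1$. Periodicity is r.e.\ and undecidable \cite{GK}, so non-periodicity is not r.e.

The labels are now $\mathtt{spy}$ and the triples in $\mathbb T\times\mathbb Z_3\times\mathbb Z_3$. A further variable $b^r$ marks \emph{border} states. Put $C_{i,j}=\mathbb T\times\{i\}\times\{j\}$. For $c=(\tau,i,j)$, let $E_c\sub C_{i+1,j}$ consist of the triples whose tile fits to the right of $\tau$, and let $N_c\sub C_{i,j+1}$ consist of those whose tile fits above $\tau$. Define
\begin{align*}
\Step(X,Y):={}&\D(X^l\wedge\D I\wedge\bb(Y^r\to I)),\\
\mathrm{cell}:={}&\bigvee_{c=(\tau,i,j)}\big(c^l\wedge\Step(E_c,C_{i+1,j})\wedge\Step(N_c,C_{i,j+1})\\[-2mm]
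&\hspace{22mm}{}\wedge\Meet(E_c\;C_{i+1,j+1};\ N_c\;C_{i+1,j+1})\big),\\
\theta:={}&\lab\wedge\mathtt{spy}^l\wedge\D\D I\wedge\B\B(I\vee\bd I)\wedge\B\bb(I\to\lab\wedge(b^r\vee\mathrm{cell})),\\
\gamma_{\mathbb T}(x,y):={}&x=y\wedge\exists z\,\big(\mathrm T_{z,z}(\theta)\wedge\mathrm T_{x,z}(\bb(b^r\to\D I))\big).
\end{align*}
For $X\sub Y$, the formula $\Step(X,Y)$ says at $\tup{u,u}$ that $u$ has exactly one successor with a label in $Y$, that this label is in $X$, and that the successor sees $u$. So $\gamma_{\mathbb T}$ asks for a state $z$ that sees a piece of tiled grid and is seen from within it, while $x$ sees the border of that piece.

\begin{lemma}\label{lem:reach}
If $\mathbb T$ is not periodic, then $\gamma_{\mathbb T}$ is invariant on finite models.
\end{lemma}
\begin{proof}
Let $\M$ be finite and let $z$ witness $\M\md\gamma_{\mathbb T}[s,s]$. We first show that $z$ is reachable from $s$. Suppose not, and let $X$ be the set of states in $R(z)$ that are not reachable from $s$. Some state of $R(z)$ sees $z$, so $X\neq\emptyset$.

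Border states in $R(z)$ are seen by $s$, so $\mathrm{cell}$ holds at $\tup{u,u}$ for each $u\in X$. Let $\mathsf e(u)$ and $\mathsf n(u)$ be the successors of $u$ given by the two $\Step$-formulas. Their labels differ from that of $z$, so they lie in $R(z)$ by $\B\B(I\vee\bd I)$. They see $u$, so they lie in $X$. The $\Meet$-formula, with the uniqueness of the successors of $\mathsf e(u)$ and $\mathsf n(u)$, gives $\mathsf n\mathsf e(u)=\mathsf e\mathsf n(u)$.

Since $X$ is finite, there is $m\geq1$ such that $\mathsf e^m$ and $\mathsf n^m$ are both idempotent. Take $u\in X$ and put $u_0=\mathsf e^m\mathsf n^m(u)$. Both $\mathsf e^m$ and $\mathsf n^m$ fix $u_0$. Placing the tile of $\mathsf e^i\mathsf n^j(u_0)$ at $(i,j)$ therefore tiles $\mathbb Z_m\times\mathbb Z_m$, a contradiction.

Now let $\tup{\M',s',t'}$ be bisimilar to $\tup{\M,s,s}$, so that $s'=t'$. Right moves lead to $\tup{s,z}$, which is bisimilar to some $\tup{s',z'}$. Left moves then lead to $\tup{z,z}$, which is bisimilar to $\tup{z',z'}$ since equality is preserved. Hence $z'$ witnesses $\M'\md\gamma_{\mathbb T}[s',s']$.\qed
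\end{proof}

A \emph{patch of radius $k$} is the square grid on $\{-k,\dots,k\}^2$, with edges in both directions and with its outer ring marked as border. It is labelled by triples so that adjacent tiles fit, and so that the second and third components increase by one in each step to the right and upwards, respectively.

For a finite model $\mD$ and a set $Y$ of its states, let $\mD[Y]$ be obtained by adding a state $s$ that sees all border states, a state $z$ labelled $\mathtt{spy}$ that sees all states of $\mD$, and edges from $Y$ to $z$. If $\mD$ is a disjoint union of patches and $u$ is any of its states, then
\begin{equation}\label{eq:patch}
\mD[\{u\}]\md\gamma_{\mathbb T}[s,s]\qquad\text{and}\qquad\mD[\emptyset]\not\md\gamma_{\mathbb T}[s,s].
\end{equation}
Indeed, $z$ is a witness in the first model. In the second it is the only candidate, and $\D\D I$ fails at $\tup{z,z}$.

\begin{proof}[of Theorem \ref{thm:gen}]
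Given $\mathbb T$ and an $\FO$-formula $\psi(x,y)$, compute an $\FO$-formula $\chi(x)$ such that, for every finite $\mD$ and state $u$,
\[\mD\md\chi[u]\quad\Leftrightarrow\quad\mD[\{u\}]\md\psi[s,s]\ \text{ and }\ \mD[\emptyset]\not\md\psi[s,s].\]
This is done by splitting each quantifier into the cases $s$, $z$ and `a state of $\mD$'. Put $\chi$ into Gaifman normal form, with bounds $r,k\geq1$ as in Fact~2. Let $\mD$ be the disjoint union of $k$ copies of every patch of radius $r+1$. Say that $\psi$ \emph{passes for $\mathbb T$} if there is no such patch or $\mD\md\forall x\,\chi(x)$. Passing is decidable. By~\eqref{eq:patch}, every formula equivalent to $\gamma_{\mathbb T}$ on finite models passes.

We claim that if $\mathbb T$ is periodic, no generation-invariant $\psi$ passes. Let $\mQ$ be a tiled torus whose side is a multiple of $3$ greater than $2r+3$, with edges and labels as in a patch but with no border. The $r$-neighbourhood of each state of $\mQ$ is isomorphic to that of the centre of a patch of radius $r+1$, and so to those of $k$ states in different components of $\mD$.

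It follows that $\mD$ and the disjoint union $\mD\uplus\mQ$ satisfy the same basic local sentences of the normal form. Witnesses in $\mD$ remain witnesses in the union. Conversely, if one witness lies in $\mQ$, the $k$ corresponding centres provide enough witnesses in $\mD$. So for a state $p$ of $\mQ$ and a corresponding centre $u$,
\[\mD\md\chi[u]\quad\Leftrightarrow\quad\mD\uplus\mQ\md\chi[p].\]
Neither $\mQ$ nor $z$ is reachable from $s$ in $(\mD\uplus\mQ)[\{p\}]$. Thus $s$ generates the same submodel there as in $(\mD\uplus\mQ)[\emptyset]$. By generation-invariance the right-hand side is false, which proves the claim.

Suppose now that an r.e.\ set $S$ of generation-invariant formulas covers $\FO$ on finite models. By Lemma~\ref{lem:reach} and the claim, $\mathbb T$ is not periodic if and only if some member of $S$ passes for $\mathbb T$. Then non-periodicity is r.e., a contradiction.\qed
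\end{proof}

\begin{corollary}\label{cor:between}
Let $\approx$ be an equivalence relation on finite pointed models that implies bisimilarity and relates each pointed model to its generated submodel. Then no r.e.\ set of $\approx$-invariant $\FO$-formulas contains, up to equivalence on finite models, all $\approx$-invariant $\FO$-formulas.
\end{corollary}
\begin{proof}
Bisimulation-invariant formulas are $\approx$-invariant, and $\approx$-invariant formulas are generation-invariant. Apply Theorem~\ref{thm:gen}.\qed
\end{proof}

This applies, for example, to the graded version of $\LHS$-bisimulation. It also applies to isomorphism of generated submodels. Hence the classical characterization of the bounded fragment by invariance under generated submodels \cite{Feferman,ABM} has no effective counterpart in the finite, in our signature of one binary and countably many unary predicates.

\section{Characterization Theorems for $\LHS^-$ and Bounded Tree-Depth}\label{sec:positive}

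An \emph{$\LHS^-$-bisimulation} is defined by omitting clause 2 of Definition~\ref{def:bis}. Let $\mathcal L_\B$ be the basic modal language built from $\mathsf L$ and $\B$, and $\mathcal L_\bb$ the one built from $\mathsf R$ and $\bb$. As in \cite{CL}, Boolean combinations of formulas from these two languages are called \emph{clean}. A \emph{clean $\mu$-formula} is a Boolean combination of formulas from the two corresponding modal $\mu$-calculi. Chen and Li showed that every formula of $\LHS^-$ has a clean equivalent. The same splitting works for all invariant formulas.

\begin{theorem}\label{thm:minus}
Let $\K$ be the class of all models or of all finite models. An $\FO$-formula is invariant under $\LHS^-$-bisimulation on $\K$ if and only if it is equivalent on $\K$ to a clean formula. The same holds for $\MSO$ and clean $\mu$-formulas.
\end{theorem}
\begin{proof}
Two pairs are $\LHS^-$-bisimilar exactly when their left states are bisimilar in the ordinary sense for $\mathsf L$, and their right states are so for $\mathsf R$. One direction projects the relation, and the other takes a product. This gives the implications from right to left.

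Conversely, let $\alpha(x,y)$ be invariant and of quantifier rank $q$. For models in $\K$ with one distinguished state, write $\tup{\mA,a}\mathrel{F}\tup{\mB,b}$ if $\mA\uplus\mB\md\alpha[a,b]$. By invariance, $\M\md\alpha[s,t]$ if and only if $\tup{\M,s}\mathrel{F}\tup{\M,t}$.

Call two left arguments equivalent if they are $F$-related to the same right arguments. By Fact~3, each equivalence class is a union of types of rank $q$ in the signature of $\alpha$. So there are finitely many classes, each definable in the logic of $\alpha$. By invariance, each is closed under ordinary bisimilarity for $\mathsf L$. By Fact~4, the classes are defined by modal formulas $\phi_i$, or by $\mu$-calculus formulas in the case of $\MSO$. The classes do not depend on the variables in $\mathsf R$, so we may replace these by $\bot$.

In the same way we obtain formulas $\psi_j$ over $\mathsf R$ and $\bb$ for the classes of right arguments. Then $\alpha$ is equivalent on $\K$ to the disjunction of those $\phi_i\wedge\psi_j$ whose classes are related by $F$.\qed
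\end{proof}

With $I$ present, bounded pathwidth cannot be replaced by bounded tree-depth in Theorems~\ref{thm:fo} and~\ref{thm:mso}. We prove the following in Appendix~B.

\begin{proposition}\label{prop:depth}
For each $d$, every $\MSO$-formula that is invariant on the finite models of tree-depth at most $d$ is equivalent on them to a formula of $\LHS$.
\end{proposition}

\section{Conclusion}\label{sec:conclusion}

\emph{Summary}\; Of the four characterization theorems known for ordinary bisimulation, only the one proved by Chen and Li has an effective counterpart for $\LHS$-bisimulation. The other three are blocked by models of pathwidth at most five. Over all finite models, the first-order obstruction extends to every r.e.\ fragment that respects generated submodels. All four theorems return when $I$ is removed.

\medskip\noindent\emph{Related Work}\; The closest earlier result is the characterization theorem of \cite{CL}. From \cite{LGLT,CL} we also take the formula $\B\B\bd I$ and the use of $I$ to make successors unique and paths meet. Spy points go back to \cite{BS}. The languages $L_g$ and $L_h$ come from the classical reduction of Post's problem to the disjointness of context-free languages \cite{BPS}.

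Several classical theorems are known to fail in the finite. Linear orders refute the characterization of two-variable logic by its pebble game (see \cite{Otto04}), and Hauke and Wa{\l}\c{e}ga \cite{HW} use them against the counting version. For preservation under extensions, Dawar and Sankaran \cite{DS} exclude every level of the quantifier alternation hierarchy. These results refute particular candidates, whereas ours concern all r.e.\ ones. An earlier theorem of the latter form, for finite queries over an infinite database domain, is due to Stolboushkin and Taitslin \cite{ST}. Van Benthem, ten Cate and Yang \cite{BCY} examine which modal preservation results transfer to the finite. Abramsky and Marsden \cite{AM} characterize the bounded fragment in the finite using submodels generated to a fixed depth. No depth is fixed in Corollary~\ref{cor:between}.

\medskip\noindent\emph{Further Directions}\; We have not determined the least pathwidth at which an effective syntax ceases to exist. The proof of Theorem~\ref{thm:fo} needs directed, non-planar models, so it leaves open undirected graphs of bounded treewidth, and $\FO$ on planar graphs. Finally, the full fixed-point extension of $\LHS$ contains Otto's two-dimensional $\mu$-calculus \cite{Otto99} without its substitution operators. It defines ordinary bisimilarity, so it does not translate into $\MSO$. Our theorems therefore do not decide whether it includes all invariant $\MSO$-properties.

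\appendix

\section*{Appendix A: Width Measures and Standard Facts}

A \emph{path decomposition} of a graph is a sequence of vertex sets, called bags, such that every edge lies within a bag and the bags containing any given vertex form a non-empty interval. The graph has \emph{pathwidth} at most $k$ if there is such a sequence with at most $k+1$ vertices in each bag. It has \emph{tree-depth} at most $d$ if its vertices can be arranged in a rooted forest with at most $d$ levels so that every edge between distinct vertices joins a vertex to one of its ancestors.

\medskip\noindent\textbf{Fact 1} (B\"uchi, Elgot, Trakhtenbrot; see \cite{Libkin}). From an $\MSO$-sentence about finite words one can compute a finite automaton that accepts exactly the words satisfying it.

\medskip\noindent\textbf{Fact 2} (Gaifman \cite{Gaifman}). A formula in one free variable is \emph{$r$-local} if its quantifiers are restricted to distance at most $r$ from that variable. From an $\FO$-formula $\chi(x)$ one can compute numbers $r,k$ and an equivalent Boolean combination of $r$-local formulas and \emph{basic local sentences}. Such a sentence says that there are $k'$ states, at pairwise distance greater than $2r'$, that satisfy a given $r'$-local formula, where $k'\le k$ and $r'\le r$.

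\medskip\noindent\textbf{Fact 3} (Composition; see \cite{Makowsky}). Fix $\FO$ or $\MSO$ and a finite relational signature. There are finitely many types of quantifier rank $q$ in one free variable, and each is definable. The rank-$q$ type of $\tup{\mA\uplus\mB,a,b}$ is determined by the rank-$q$ types of $\tup{\mA,a}$ and $\tup{\mB,b}$.

\medskip\noindent\textbf{Fact 4} (\cite{vB,Rosen,JW,CDK}). Over all models, and also over finite models, a formula $\alpha(x)$ that is invariant under ordinary bisimulation is equivalent to a basic modal formula if it is in $\FO$, and to a formula of the modal $\mu$-calculus if it is in $\MSO$.

\section*{Appendix B: Proof of Proposition \ref{prop:depth}}

\begin{proof}
We use the usual reduction of shallow trees to bounded size (cf.\ \cite{GH}). Let $\alpha(x,y)$ be invariant on the class. We work in the finite signature of $\alpha$, taking all other variables to be false. Given $\tup{\M,s,t}$, mark $s$ and $t$ by new unary predicates and fix a forest witnessing tree-depth at most $d$. Call two sibling subtrees, or two trees of the forest, \emph{twins} if some automorphism of the marked model and its forest exchanges them and fixes all other states.

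For each $k$ there is an $N\geq3$ such that deleting one of more than $N$ twins of size at most $k$ preserves the truth value of $\alpha$. This follows by induction on the length of the Ehrenfeucht--Fra\"\i ss\'e game. A set move divides the twins into at most $2^k$ kinds, and if there are enough twins it can be answered so that, for each kind, the two numbers are equal or both large enough for the remaining rounds. Point moves are treated as singleton sets.

At least three of the twins remain after such a deletion, so Duplicator also wins the unbounded three-pebble game: an unpebbled copy is always available when she needs one. Hence the deletion preserves all $\LHS$-formulas at $\tup{s,t}$.

Perform these deletions level by level, starting at the leaves. At each level the subtrees have bounded size, so they fall into boundedly many classes of twins below any one state. We end with one of finitely many pointed models, which agrees with $\tup{\M,s,t}$ on $\alpha$ and on all $\LHS$-formulas.

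Two of these reduced models that disagree on $\alpha$ are not bisimilar. Being finite, they are distinguished by an $\LHS$-formula. For each reduced model satisfying $\alpha$, take a conjunction of such formulas that is true in it and false in all reduced models refuting $\alpha$. The disjunction of these conjunctions is equivalent to $\alpha$ on the class.\qed
\end{proof}

\end{document}
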